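\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Feed-Forward Layers Can Simulate Any Transformer Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

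\begin{document}
\maketitle

\begin{abstract}
We determine which token dynamics a feed-forward layer of given strength can produce when self-attention is frozen. Fix any attention head with a nonzero value matrix, in dimension at least three. We prove that a Lipschitz, context-dependent dynamics can be simulated to arbitrary accuracy by feed-forward layers of amplitude $k$ if and only if its vector field is within $k$ of the attention field. The simulation runs at the original speed, and one network serves all prompts, all context lengths and all attention masks. A layer that sees one token at a time is therefore as powerful as an equally strong controller that sees the token's whole context. In particular, it can cancel attention exactly when $k\ge\|V\|_{\op}$, and one frozen head suffices for uniform universal approximation.
\end{abstract}

\section{Introduction}

A transformer~\cite{vaswani} alternates two operations. Self-attention lets tokens exchange information, and the feed-forward layer processes each token in isolation. When depth is treated as continuous time, the tokens become interacting particles~\cite{sander,glpr} and the feed-forward layer becomes an external field. Maranzatto, Akkoc and Ulukus~\cite{mau} proposed to measure the influence of this field by comparing its amplitude with that of attention. This paper finds what can be achieved at every amplitude.

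We use their model, with an arbitrary attention mask. A \emph{prompt} consists of tokens $x_1(0),\dots,x_n(0)\in\S^{d-1}$ and a row-stochastic matrix $(\pi_{ij})$. The \emph{context} of token $i$ is $\mu_i=\sum_j\pi_{ij}\delta_{x_j}$, and its \emph{state} is $z_i=(x_i,\mu_i)$. Full attention has $\pi_{ij}=1/n$, and causal attention has $\pi_{ij}=1/i$ for $j\le i$. With $\P_x=I-xx^\top$, the tokens follow
\begin{equation}\label{FSA}\tag{FSA}
\dot x_i=f(x_i,\mu_i)+u(t,x_i),\qquad 0\le t\le T,
\end{equation}
where
\[
f(x,\mu)=\underbrace{\P_x\frac{\int e^{\beta\ip{x}{Ay}}Vy\,d\mu(y)}{\int e^{\beta\ip{x}{Ay}}\,d\mu(y)}}_{\text{self-attention}},
\qquad
u(t,x)=\underbrace{\P_x\sum_{r=1}^{\ell}w_r(t)\,\sigma\big(a_r(t)x+b_r(t)\big)}_{\text{feed-forward layer}}.
\]
The matrices $A,V\in\R^{d\times d}$ and the number $\beta$ are frozen. So is the activation $\sigma$, which may be any Lipschitz function that is not a polynomial, such as ReLU or GELU. We are free to choose the width $\ell$ and the piecewise constant weights $w_r,a_r\in\R^{d\times d}$, $b_r\in\R^d$. The \emph{amplitude} of $u$ is $\|u\|_\infty=\sup_{t,x}\|u(t,x)\|$, and $\cN_k$ denotes the set of feed-forward layers of amplitude at most $k$.

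In~\cite{mau}, one neuron with a specially designed activation and amplitude above $\|V\|_{\op}$ is shown to gather almost every prompt near a chosen point. For a particular $V$, no weaker layer makes the tokens converge to that point. That paper stresses that the layer has no access to the other tokens, since with such access it could subtract the attention term, and it ends by asking about weak controls.

Other work on expressivity leaves the amplitude free. Universal approximation in $L^p$ at a fixed sequence length is proved in~\cite{yun,kajitsuka,cheng}. Furuya, de Hoop and Peyr\'e~\cite{furuya} obtain approximation that is uniform in the context, with attention weights chosen for the target. In continuous time, \cite{adu,grr} steer measures by controlling the attention parameters as well, and \cite{al,mb} interpolate finitely many sequences by switching among fixed blocks with chosen signs and durations. Dong et al.~\cite{dong} study frozen queries and keys with trained values. In our setting the entire head is fixed and always on, the depth and amplitude are prescribed, and whole trajectories must be reproduced for every prompt.

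Let $\cZ=\S^{d-1}\times\mathcal P(\S^{d-1})$, a compact space with metric $\|x-x'\|+W_1(\mu,\mu')$. A time-dependent map is \emph{piecewise Lipschitz} if time splits into finitely many nondegenerate intervals on each of which the map is bounded and jointly Lipschitz. A \emph{field} is a piecewise Lipschitz map $g:[0,T]\times\cZ\to\R^d$ with $g(t,x,\mu)\perp x$. It is \emph{static} if it does not depend on $t$. Write $x_i^g$ for the solution of $\dot x_i=g(t,x_i,\mu_i)$, and set
\[
D(g,g')=\sup_{\text{prompts}}\ \max_i\ \max_{0\le t\le T}\|x_i^g(t)-x_i^{g'}(t)\|.
\]
The supremum runs over all $n$, all masks and all initial tokens.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $V\ne0$, and let $A$, $\beta$, $T>0$ and $k\ge0$ be arbitrary. For every field $g$,
\[
\inf_{u\in\cN_k}D(f+u,g)=0\qquad\text{if and only if}\qquad\|g-f\|_\infty\le k.
\]
Both hypotheses are needed. If $d=2$ or $V=0$, some field $g$ is at a positive distance from the set of all systems~\eqref{FSA} with attention $f$, whatever their amplitude.
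\end{theorem}

A controller that sees $\mu_i$ would simply apply $g-f$. The theorem says that a feed-forward layer matches this controller with no extra amplitude, no extra time and no exceptional set of prompts. This holds even when $k$ is far below $\|V\|_{\op}$, so that the layer cannot hold a token still. It also holds when $A=0$ and $V$ has rank one, so that attention reports only one number about the context.

Section~\ref{sec:sensor} explains the mechanism and Section~\ref{sec:proof} gives the proof. Remarks~\ref{rem:heads} and~\ref{rem:discrete} cover several heads and discrete layers. Section~\ref{sec:cons} shows that $\|V\|_{\op}$ is the exact cost of cancelling attention, and that any nonzero frozen head is a uniform universal approximator.

\section{The Feed-Forward Layer as a Measuring Device}\label{sec:sensor}

The feed-forward layer sees only the position of a token. It can, however, arrange for the fine digits of that position to record other information. We use this in three steps.
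\begin{enumerate}
\item A thin moving wall stops tokens that are slightly faster than the wall and lets the others through. With many walls, the layer can apply a force that depends on the attention velocity $f(x,\mu)$.
\item If all tokens are shaken along a small vector field, the attention velocity responds through a derivative of $f$. One coordinate of the token can be made to measure this response. Repeating the construction gives all iterated derivatives.
\item These derivatives determine the context.
\end{enumerate}

Several ingredients have classical ancestors. The walls and the measurement use locking in the sense of Adler~\cite{adler}, and the shaking is a form of lock-in detection. Iterated derivatives of an output are the basis of nonlinear observability~\cite{hk}. The shifted grids below are the covering device from the proof of the Kolmogorov--Ostrand superposition theorem~\cite{ostrand}. The statement itself has a quantum analogue: any entangling two-body Hamiltonian, together with local unitaries, simulates any other~\cite{dodd}.

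A \emph{sensor} is a Lipschitz map $\phi:\cZ\to\R^p$ whose first $d$ coordinates are $x$. A map on $\cZ$ is \emph{a function of $\phi$} if it is constant on the fibres of $\phi$. By compactness, a continuous map of this kind is a uniformly continuous function of the value of $\phi$. Let $\cU_k(\phi)$ be the set of fields of amplitude at most $k$ that are functions of $\phi$ at each time. Thus $\cU_k(x)\supset\cN_k$ consists of the controls that ignore the context. A bar denotes closure for the pseudometric $D$.

\begin{lemma}\label{lem:stab}
Let $g$ be a field that is $L$-Lipschitz in $z$.
\begin{enumerate}
\item[(a)] If paths on the sphere satisfy $\|x_i(t)-x_i(0)-\int_0^tg(r,z_i(r))\,dr\|\le\xi$ for all $i,t$, then $\|x_i(t)-x_i^g(t)\|\le\xi e^{2LT}$. In particular, $D(g,g')\le Te^{2LT}\|g-g'\|_\infty$.
\item[(b)] Let $\cU$ be $\cU_k(\phi)$ or $\cN_k$. If the static field $g(t_0,\cdot)$ lies in $\overline{f+\cU}$ for every $t_0$, then so does $g$.
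\end{enumerate}
\end{lemma}

\begin{proof}
Moving every token by at most $\Delta$ moves every state by at most $2\Delta$, so (a) follows from Gr\"onwall's inequality. For (b), part (a) allows us to assume that $g$ is piecewise constant in time. Approximate each piece and concatenate the controls. The error made on each piece is arbitrarily small for all initial data, and the later flow of $g$ amplifies it by at most $e^{2LT}$.
\end{proof}

Our constructions work inside small cells and may fail near their boundaries. We remove this defect by changing the cells over time. For $\eta>0$ and an integer $M$, put
\begin{equation}\label{eq:grid}
I_q=\Big\{r\in\R:\ \dist\big(r,\eta(\mathbb Z+q/M)\big)\ge\frac{\eta}{4M}\Big\},\qquad q=1,\dots,M.
\end{equation}
The complements of these sets are at mutual distance at least $\eta/(2M)$. Hence a subset of $\R^p$ of diameter at most $\eta/(4M)$ lies in the product $I_q^p$ for all but at most $p$ values of $q$.

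A \emph{$\delta$-family} is a finite collection of disjoint nonempty compact sets $Q\subset\phi(\cZ)$, each of diameter at most $\delta$.

\begin{lemma}\label{lem:grid}
Let $F,H$ be static fields. Suppose that for each $\epsilon>0$ there is $\delta>0$ with the following property. For every $\delta$-family and every sufficiently small $\tau$, some $u\in\cU_k(\phi)$ satisfies
\begin{equation}\label{eq:window}
\Big\|\frac1\tau\int_0^\tau u(t,z_i(t))\,dt-H(z_i(0))\Big\|\le\epsilon
\end{equation}
along the trajectories of $F+u$, for every prompt and every token $i$ such that $\phi(z_i(t))$ stays in one set $Q$ during $[0,\tau]$. Then $F+H\in\overline{F+\cU_k(\phi)}$.
\end{lemma}

\begin{proof}
Take $M\ge p/\epsilon$ and $\eta=\delta/\sqrt p$. The nonempty intersections of $\phi(\cZ)$ with the cubes of $I_q^p$ form a $\delta$-family. Let $u_q$ be its control. Apply $u_1,\dots,u_M$ cyclically, each for time $\tau$, and call the result $u$. All speeds are at most $\|F\|_\infty+k$. So for small $\tau$ the path $\phi(z_i(t))$ has diameter at most $\eta/(4M)$ during any cycle, and each token satisfies~\eqref{eq:window} in all but $p$ windows of the cycle. Therefore
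\[
\Big\|\int_0^t\big(u(r,z_i(r))-H(z_i(r))\big)\,dr\Big\|\le\epsilon T(1+k+\|H\|_\infty)+O(M\tau)
\]
for all prompts, $i$ and $t$. Apply Lemma~\ref{lem:stab}(a) to $F+H$, and let $\tau\to0$ and then $\epsilon\to0$.
\end{proof}

When we check the hypothesis of Lemma~\ref{lem:grid}, we use the following conventions. For each $Q$ we fix a state $z_Q=(x_Q,\mu_Q)$ with $\phi(z_Q)\in Q$. We also fix Lipschitz cutoffs $\chi_Q,\tilde\chi_Q:\R^p\to[0,1]$ with $\chi_Q=1$ on $Q$ and $\tilde\chi_Q=1$ on the support of $\chi_Q$. The supports of the $\tilde\chi_Q$ are disjoint and have diameter at most $2\delta$. Cutoffs are always evaluated at $\phi(z)$. The symbol $o_\delta(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in the family, the prompt and all parameters chosen after $\delta$. Any continuous function of $\phi$ varies by $o_\delta(1)$ on the support of $\tilde\chi_Q$.

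\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Until the last part of this section, $d\ge3$ and $V\neq 0$. Put $m=d-1\ge2$.

\medskip\noindent\textbf{Velocity-dependent forces in flat space.}

Consider one particle in $\R^m$ with an unknown constant drift $v$,
\begin{equation}\label{eq:flat}
\dot y=v+U(t,y).
\end{equation}
Let $K\subset\R^m$ be bounded. A map $\Phi:K\to\R^m$ is \emph{$k$-realizable} if for every $\epsilon>0$ there is a piecewise Lipschitz $U$ with $\|U\|_\infty\le k$ such that
\[
\|y(1)-y(0)-\Phi(v)\|\le\epsilon\qquad\text{for all }v\in K\text{ and all }y(0)\in\R^m.
\]
Uniform limits of $k$-realizable maps are $k$-realizable. The length of the time interval is immaterial, because $U(t/\tau,y/\tau)$ produces the same mean velocities on $[0,\tau]$. If a path solves the integral form of~\eqref{eq:flat} only up to an error $\xi$, Gr\"onwall's inequality gives the same conclusion with $\epsilon+C_U\xi$ in place of $\epsilon$.

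\begin{lemma}\label{lem:comp}
If $\Phi_1$ is $k_1$-realizable on $K$ and $\Phi_2$ is $k_2$-realizable on $\Phi_1(K)$, then $\Phi_2\circ\Phi_1$ is $(k_1+k_2)$-realizable on $K$.
\end{lemma}

\begin{proof}
Choose $U_2$ for $\Phi_2$ with accuracy $\epsilon$, and $U_1$ for $\Phi_1$ with accuracy $\epsilon_1$. Cut $[0,1]$ into slots of length $\tau$. On the slot that starts at $t_0$, put
\[
Y(t,y)=y-\int_{t_0}^tU_2(r,y)\,dr,\qquad
\tilde U(t,y)=U_1\Big(\frac{t-t_0}{\tau},\frac{Y(t,y)}{\tau}\Big),\qquad U=U_2+\tilde U.
\]
Along a solution of~\eqref{eq:flat}, the path $Y(t)=Y(t,y(t))$ satisfies
\[
Y(t)-Y(t_0)-\int_{t_0}^t(v+\tilde U)\,dr=\int_{t_0}^t\big(U_2(r,y(r))-U_2(r,y(t))\big)\,dr=O(\tau^2).
\]
After dividing space and time by $\tau$, this is the integral equation for $U_1$ with error $O(\tau)$. Thus the mean of $v+\tilde U$ over each slot is within $\epsilon_1+O(\tau)$ of $\Phi_1(v)$. It follows that $y$ solves the integral form of $\dot y=\Phi_1(v)+U_2(t,y)$ on $[0,1]$ with error $\epsilon_1+O(\tau)$. Hence
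\[
\|y(1)-y(0)-\Phi_2(\Phi_1(v))\|\le\epsilon+C_{U_2}\big(\epsilon_1+O(\tau)\big).
\]
Choose $\epsilon_1$ after $U_2$, and $\tau$ after $U_1$.
\end{proof}

The next lemma constructs the walls. A particle with drift in $K_j$ is caught by a wall of the $j$th kind and is then pushed along it.

\begin{lemma}\label{lem:wall}
Let $\nu\in\R^m$ be a unit vector, $\eta>0$ and $\kappa\ge0$. For $j=1,\dots,N$, let $c_j\in\R$, let $K_j\subset\R^m$ be compact, and let $e_j,G_j\in\R^m$ satisfy $\ip{e_j}{\nu}=1$, $\ip{e_j}{G_j}=0$ and $\|G_j\|\le\kappa$. Assume that for $v\in K_j$ and $l\ne j$,
\begin{equation}\label{eq:wallhyp}
0<\ip{e_j}{v}-c_j<\eta,\qquad \ip{e_l}{v}-c_l\notin\big[-\kappa\|e_l\|,\ \eta+\kappa\|e_l\|\big].
\end{equation}
Then the map on $\bigcup_jK_j$ defined by
\[
\Phi(v)=v+G_j-\big(\ip{e_j}{v}-c_j\big)\nu,\qquad v\in K_j,
\]
is $(\eta+\kappa)$-realizable.
\end{lemma}

\begin{proof}
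For a width $0<\rho<1/4$, define
\[
\theta_j=\ip{e_j}{y}-c_jt,\qquad r_j=\dist(\theta_j,\mathbb Z)/\rho,\qquad \psi_j=\min\{1,(2-r_j)_+\},
\]
and
\begin{equation}\label{eq:wallU}
U=-\eta\,\nu\max_j(1-r_j)_+\ +\ \sum_jG_j\,\psi_j\prod_{l\ne j}(1-\psi_l).
\end{equation}
The coefficients of the $G_j$ are nonnegative and sum to at most one, so $\|U\|_\infty\le\eta+\kappa$. Fix $v\in K_j$ and follow any solution on $[0,1/\rho]$. The constants below do not depend on $\rho$, $v$ or $y(0)$.

Let $l\ne j$. We have $\ip{e_l}{U}\in[-\eta-\kappa\|e_l\|,\kappa\|e_l\|]$. By~\eqref{eq:wallhyp} and compactness, $\dot\theta_l$ has a fixed sign, and $|\dot\theta_l|$ is bounded above and away from zero. So $\theta_l$ passes $O(1/\rho)$ integers and spends time $O(\rho)$ within $2\rho$ of each. The set
\[
E_1=\{t:\ r_l<2\text{ for some }l\ne j\}
\]
therefore has measure $O(1)$.

If $\theta_j\in\mathbb Z$, then $\psi_j=1$, the sum in~\eqref{eq:wallU} is a multiple of $G_j$, and $\dot\theta_j=\ip{e_j}{v}-c_j-\eta<0$. Hence $\theta_j$ never crosses an integer upwards, and $\theta_j(1/\rho)-\theta_j(0)\le1$. Let $E_2=\{t:r_j>1\}$. On $E_2\setminus E_1$ we have $U=\psi_jG_j$, so $\dot\theta_j=\ip{e_j}{v}-c_j\ge\gamma$ for a constant $\gamma>0$. By a change of variables,
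\[
\gamma|E_2|-O(1)\le\int_{E_2}\dot\theta_j\,dt=\int_{\theta_j(0)}^{\theta_j(1/\rho)}\mathbf 1\{\dist(\theta,\mathbb Z)>\rho\}\,d\theta\le1 .
\]
This gives $|E_2|=O(1)$. It also bounds the last integral below by $-O(1)$. Since the integrand has mean at least $1/2$ on each period, we get $\theta_j(1/\rho)-\theta_j(0)=O(1)$.

Outside $E_1\cup E_2$, the sum in~\eqref{eq:wallU} equals $G_j$. So the mean velocity on $[0,1/\rho]$ is $v+G_j-\lambda\nu+O(\rho)$ for some scalar $\lambda$. By the bound on $\theta_j$, its inner product with $e_j$ is $c_j+O(\rho)$. Thus $\lambda=\ip{e_j}{v}-c_j+O(\rho)$. Let $\rho\to0$.
\end{proof}

\begin{proposition}\label{prop:flat}
Let $G:\R^m\to\R^m$ be continuous and $k>\|G\|_\infty$. Then $v\mapsto v+G(v)$ is $k$-realizable on every compact set $K$.
\end{proposition}

\begin{proof}
First let $K=\{v_1,\dots,v_N\}$, and write $G_j=G(v_j)$. Realizability passes to limits, so we may perturb the $G_j$ slightly. Since $m\ge2$, we can arrange that $G_j-G_l$ is not a multiple of $v_j-v_l$ for any $j\neq l$. There is then $\Delta>0$ such that, for every $s\in[0,1]$, the points $v_j+sG_j$ are at mutual distance at least $\Delta$.

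Fix $0<\epsilon\le\Delta/(8k)$. There is $\gamma>0$ such that, given any $N$ vectors $\xi$, every cap of radius $\epsilon$ in $\S^{m-1}$ contains a point $e$ with $|\ip{e}{\xi}|\ge\gamma\|\xi\|$ for all of them. Indeed, the total area of the $N$ excluded bands tends to zero with $\gamma$. Choose an integer $J$ with $k/J<\gamma\Delta/2$. We move the velocities in $J$ steps.

Suppose the current velocities $v_j'$ are at mutual distance at least $\Delta/2$. For each $j$, choose a unit vector $e_j$ within $\epsilon$ of a unit vector orthogonal to $G_j$, with
\[
|\ip{e_j}{v_l'-v_j'}|\ge\gamma\Delta/2\qquad(l\ne j).
\]
The projection $G_j'$ of $G_j$ onto $e_j^\perp$ satisfies $\|G'_j-G_j\|\le\epsilon k$. Pick a unit vector $\nu$ orthogonal to none of the $e_j$, and rescale them so that $\ip{e_j}{\nu}=1$. Apply Lemma~\ref{lem:wall} to the vectors $G_j'/J$, with
\[
K_j=\{v_j'\},\qquad \kappa=\max_j\|G_j\|/J,\qquad c_j=\ip{e_j}{v_j'}-\eta/2 .
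\]
For small $\eta$, condition~\eqref{eq:wallhyp} holds and $\eta+\kappa\le k/J$. We obtain a $(k/J)$-realizable map that moves $v_j'$ by $G_j/J$, up to an error of at most $2\epsilon k/J$. The accumulated error never exceeds $2\epsilon k\le\Delta/4$, so the required separation holds at every step. By Lemma~\ref{lem:comp}, the composition of the $J$ steps is $k$-realizable. It is within $2\epsilon k$ of $v\mapsto v+G(v)$, and we let $\epsilon\to0$.

Now let $K$ be compact. Take $\eta$ with $m\eta+\|G\|_\infty<k$, and use the sets~\eqref{eq:grid}. On a compact set of vectors with a given coordinate in $I_q$, rounding that coordinate down to $\eta(\mathbb Z+q/M)$ is $\eta$-realizable. This is Lemma~\ref{lem:wall} with $\kappa=0$, with $\nu$ and all $e_j$ equal to the coordinate vector, and with grid points as the $c_j$. Rounding all coordinates in turn gives an $m\eta$-realizable map $v\mapsto[v]_q$ on $K\cap I_q^m$, and its range is finite. By the finite case and Lemma~\ref{lem:comp}, the map $v\mapsto[v]_q+G([v]_q)$ is $k$-realizable on $K\cap I_q^m$.

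Run the controls for $q=1,\dots,M$ in succession, each rescaled to last $1/M$. Every $v\in K$ lies in $I_q^m$ for all but $m$ values of $q$. The exceptional values contribute an error of at most $2km/M$, and the rounding error tends to zero uniformly with $\eta$. Let $M\to\infty$ and $\eta\to0$.
\end{proof}

\medskip\noindent\textbf{Measuring the velocity of a token.}

\begin{proposition}\label{prop:vel}
Let $\phi$ be a sensor and let $F,H$ be static fields. If $H$ is a function of $(\phi,F)$ and $k>\|H\|_\infty$, then $F+H\in\overline{F+\cU_k(\phi)}$.
\end{proposition}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:grid}. By Tietze's theorem, $H=G(\phi,F)$ for a continuous map $G:\R^p\times\R^d\to\R^d$ with $\|G\|_\infty\le\|H\|_\infty$. Fix $k_1\in(\|H\|_\infty,k)$. For each $Q$, identify $x_Q^\perp$ with $\R^m$, write $\P_Q=\P_{x_Q}$, and put $G_Q(v)=\P_QG(\phi(z_Q),v)$. Proposition~\ref{prop:flat} gives a control $U_Q$ of amplitude at most $k_1$ that realizes $v+G_Q(v)$ with accuracy $\epsilon/2$ on the ball $\|v\|\le\|F\|_\infty$.

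For $\xi\in x_Q^\perp$ and $\|x-x_Q\|\le2\delta$, let
\[
L_{Q,x}\xi=\xi-\frac{\ip{x}{\xi}}{\ip{x}{x_Q}}\,x_Q .
\]
This vector is tangent at $x$, its image under $\P_Q$ is $\xi$, and it differs from $\xi$ by $O(\delta)\|\xi\|$. Hence, for small $\delta$, the control
\[
u(t,z)=\sum_Q\chi_Q\,L_{Q,x}\,U_Q\big(t/\tau,\ \P_Qx/\tau\big),\qquad 0\le t\le\tau,
\]
extended by zero, belongs to $\cU_k(\phi)$.

Suppose $\phi(z_i(t))$ stays in $Q$, and put $v=\P_QF(z_i(0))$. All speeds are bounded and $F$ is Lipschitz, so $y(r)=\P_Qx_i(\tau r)/\tau$ solves $y'=v+U_Q(r,y)+O(\tau)$ on $[0,1]$. Thus the mean of $U_Q$ along $y$ is within $\epsilon/2+O(\tau)$ of $G_Q(v)$, with a constant that depends on $U_Q$ and not on the prompt. Finally, $G_Q(v)=H(z_i(0))+o_\delta(1)$, and $u=U_Q+O(\delta)$ along the path. Choosing $\delta$ and then $\tau$ small gives~\eqref{eq:window}.
\end{proof}

\medskip\noindent\textbf{Measuring a derivative.}

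Let $\cA$ be the algebra of functions on $\cZ$ generated by the integrals $\int\Theta(x,y)\,d\mu(y)$, with $\Theta$ real-analytic on $\S^{d-1}\times\S^{d-1}$, and by the reciprocals of such integrals with $\Theta>0$. It contains the coordinates of $x$ and of $f$. By the chain rule, for each $a\in\cA$ there are Lipschitz maps $a',a''$ such that, along any motion of the tokens,
\begin{equation}\label{eq:chain}
\frac{d}{dt}a(z_i)=\ip{a'(z_i)}{\dot x_i}+\sum_j\pi_{ij}\ip{a''(z_i,x_j)}{\dot x_j}.
\end{equation}
For a real-analytic tangent vector field $b$ on the sphere, let
\[
\cL_ba(z)=\ip{a'(z)}{b(x)}+\int\ip{a''(z,y)}{b(y)}\,d\mu(y).
\]
This is the derivative of $a$ when $x$ and $\mu$ are both transported by $b$. The operator $\cL_b$ is a derivation and maps the generators into $\cA$, so it preserves $\cA$.

\begin{proposition}\label{prop:der}
Suppose $f$ and $a\in\cA$ are functions of a sensor $\phi$, and let $k>k_0\ge0$. Let $b,w$ be real-analytic tangent vector fields whose amplitudes are sufficiently small in terms of $f,a,k_0,k$. Then for every static $H_0\in\cU_{k_0}(\phi)$,
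\[
f+H_0+(\cL_ba)\,w\ \in\ \overline{f+\cU_k(\phi)} .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:chain}, there is $R$ such that $|\frac{d}{dt}a(z_i)|<R$ whenever all speeds are at most $\|f\|_\infty+k$. The smallness condition is
\begin{equation}\label{eq:small}
k_0+2\|b\|_\infty+R\|w\|_\infty<k.
\end{equation}
We check the hypothesis of Lemma~\ref{lem:grid} with $F=f$ and $H=H_0+(\cL_ba)w$. The control has a frequency $\omega$, which is chosen after $\delta$, the family and $\tau$.

\emph{The control.} Since $d\ge3$, for each $Q$ there is a unit vector $e_Q$ orthogonal to $x_Q$ and $w(x_Q)$. Put
\[
c_Q=\ip{e_Q}{(f+H_0)(z_Q)},\qquad c_Q'=\ip{e_Q}{b(x_Q)},\qquad \hat a_Q(z)=a(z)-a(z_Q).
\]
Define the following functions of $(t,z)$:
\begin{align*}
\zeta_Q&=\omega\big(\ip{e_Q}{x}-c_Qt\big)-2c_Q'\sin\omega t+\hat a_Q\cos\omega t,\\
\Psi_Q&=R\sin(\zeta_Q/\tau^2),\\
u_0&=H_0+2b\cos\omega t+\sum_Q\chi_Q\Psi_Q\,w,\\
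\lambda_Q&=c_Q+2c'_Q\cos\omega t+\hat a_Q\sin\omega t-\Psi_Q/\omega-\ip{e_Q}{f+u_0},\\
u&=u_0+\sum_Q\tilde\chi_Q\lambda_Q\,\frac{\P_xe_Q}{\|\P_xe_Q\|^2}.
\end{align*}
All of them are Lipschitz and are functions of $\phi$ at each time. On the support of $\tilde\chi_Q$, the five quantities
\[
c_Q-\ip{e_Q}{f+H_0},\quad c_Q'-\ip{e_Q}{b},\quad \hat a_Q,\quad \ip{e_Q}{w},\quad 1-\|\P_xe_Q\|
\]
are $o_\delta(1)$. Therefore
\begin{equation}\label{eq:corr}
\|u-u_0\|_\infty\le o_\delta(1)+2R/\omega .
\end{equation}
By~\eqref{eq:small}, $u\in\cU_k(\phi)$ for small $\delta$ and large $\omega$.

\emph{The equation for $\zeta_Q$.} Follow any token under $f+u$. Whenever $\tilde\chi_Q=1$, the definition of $\lambda_Q$ gives
\[
\ip{e_Q}{\dot x}=c_Q+2c_Q'\cos\omega t+\hat a_Q\sin\omega t-\Psi_Q/\omega .
\]
When we differentiate $\zeta_Q$, all terms of order $\omega$ cancel, and we obtain the exact equation
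\begin{equation}\label{eq:lock}
\dot\zeta_Q=\dot a\cos\omega t-R\sin(\zeta_Q/\tau^2),\qquad |\dot a|<R.
\end{equation}

\emph{The response of $a$.} By~\eqref{eq:lock}, $|\dot\zeta_Q|\le2R$ whenever $\chi_Q\ne0$. So along every token, $\chi_Q\Psi_Q$ is Lipschitz in time, with a constant independent of $\omega$ and of the prompt. The velocity of every token $j$ can thus be written as
\[
\dot x_j=2b(x_j)\cos\omega t+\alpha_j(t)+(u-u_0)(t,z_j),
\]
where $\alpha_j$ is bounded and Lipschitz uniformly in $\omega$, $j$ and the prompt. Substituting in~\eqref{eq:chain} gives
\[
\frac{d}{dt}a(z_i)=2\,\cL_ba(z_i)\cos\omega t+\alpha(t)+O(\|u-u_0\|_\infty),
\]
where $\alpha$ has the same uniform regularity and the implied constant depends only on $a$. Multiply by $\cos\omega t$, use $2\cos^2\omega t=1+\cos2\omega t$, and integrate the oscillating terms by parts. With~\eqref{eq:corr}, this yields
\begin{equation}\label{eq:demod}
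\frac1\tau\int_0^\tau\dot a\cos\omega t\,dt=\cL_ba(z_i(0))+o_\delta(1)+O(\tau)+O_*(1/\omega).
\end{equation}
The constant in $O_*$ may depend on the family and on $\tau$. None of the constants depends on $\omega$ or on the prompt.

\emph{Locking.} Suppose $\phi(z_i(t))$ stays in $Q$ on $[0,\tau]$, so that~\eqref{eq:lock} holds throughout. Then $\dot\zeta_Q<0$ where $\sin(\zeta_Q/\tau^2)=1$, and $\dot\zeta_Q>0$ where $\sin(\zeta_Q/\tau^2)=-1$. Hence $|\zeta_Q(\tau)-\zeta_Q(0)|\le2\pi\tau^2$. Integrating~\eqref{eq:lock} shows that the mean of $\Psi_Q$ on $[0,\tau]$ is within $2\pi\tau$ of~\eqref{eq:demod}. The mean of $2b(x_i)\cos\omega t$ is $O_*(1/\omega)$, and $H_0$ and $w$ vary by $O(\tau)$ along the token. So
\[
\frac1\tau\int_0^\tau u(t,z_i(t))\,dt=H(z_i(0))+o_\delta(1)+O(\tau)+O_*(1/\omega).
\]
Choosing $\delta$, then $\tau$, then $\omega$ proves~\eqref{eq:window}.
\end{proof}

\medskip\noindent\textbf{Recovering the context.}

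Call a sensor $\phi$ \emph{readable} if $f$ is a function of $\phi$ and
\[
f+\cU_{k'}(\phi)\subset\overline{f+\cU_k(x)}\qquad\text{whenever }k'<k.
\]
By Lemma~\ref{lem:stab}(b), it suffices to check this for static fields. Let $\cF\subset\cA$ be the smallest set that contains the coordinates of $x$ and $f$ and is closed under all the operators $\cL_b$.

\begin{lemma}\label{lem:read}
Any finitely many members of $\cF$ are functions of a single readable sensor.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:vel}, applied to the sensor $x$ and $F=f$, shows that $(x,f)$ is readable. Now let $\phi$ be readable and let $a\in\cA$ be a function of $\phi$. We claim that $(\phi,h)$ is readable, where $h=(\cL_ba)w$ and $b,w$ are any real-analytic tangent vector fields.

Let $H$ be a static field that is a function of $(\phi,h)$, and let $\|H\|_\infty<k_0<k_1<k$. Multiplying $b$ and $w$ by a small positive number does not change the fibres of $(\phi,h)$. We may therefore assume that $\|H-h\|_\infty<k_0$ and that Proposition~\ref{prop:der} applies with the amplitudes $k_0<k_1$. Since $f$ is a function of $\phi$, the field $H-h$ is a function of $(\phi,f+h)$. Thus
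\[
f+H\ \in\ \overline{f+h+\cU_{k_0}(\phi)}\ \subset\ \overline{f+\cU_{k_1}(\phi)}\ \subset\ \overline{f+\cU_k(x)}.
\]
The first relation is Proposition~\ref{prop:vel} with $F=f+h$. The second follows from Proposition~\ref{prop:der} and Lemma~\ref{lem:stab}(b). The third holds because $\phi$ is readable. This proves the claim.

Apply the claim twice, with $w=\P_xe_1$ and $w=\P_xe_2$ for orthonormal $e_1,e_2$. These vector fields have no common zero, so $\cL_ba$ is a function of the resulting readable sensor, which extends $\phi$. The lemma follows by induction.
\end{proof}

\begin{lemma}\label{lem:sep}
The set $\cF$ separates the points of $\cZ$.
\end{lemma}

\begin{proof}
Write $z\sim z'$ if all members of $\cF$ agree at $z$ and $z'$. This relation is closed. Let $\varphi_r$ be the flow of a real-analytic $b$, acting on $\cZ$ by $(x,\mu)\mapsto(\varphi_rx,(\varphi_r)_\#\mu)$. For $a\in\cF$, the function $r\mapsto a(\varphi_rz)$ is real-analytic on $\R$, and its derivatives at zero are the numbers $\cL_b^ja(z)$. Hence $z\sim z'$ implies $\varphi_rz\sim\varphi_rz'$ for all $r$.

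Equivalent states have the same $x$, so suppose $(x,\mu)\sim(x,\mu')$. Take a unit vector $e$ and $c\in(-1,1)$ such that the hyperplane $\ip{e}{y}=c$ misses $x$ and is null for $\mu$ and $\mu'$. We show that the two measures give the same masses $\lambda,\lambda'$ to the cap $\{\ip{e}{y}>c\}$. Passing to the opposite cap if necessary, assume $\ip{e}{x}<c$.

The flow of $b(y)=(\ip{e}{y}-c)\P_ye$ carries the cap to $e$ and the opposite cap to $-e$ as $r\to\infty$. Therefore
\begin{equation}\label{eq:two}
\big(y,\ \lambda\delta_{y'}+(1-\lambda)\delta_y\big)\sim\big(y,\ \lambda'\delta_{y'}+(1-\lambda')\delta_y\big)
\end{equation}
holds for $(y,y')=(-e,e)$. For a unit vector $e'\perp e$, the flow of $\P_ye'$ brings these two points to any distance in $(0,2]$. A rotation then carries them to any pair at that distance. So~\eqref{eq:two} holds for all $y\ne y'$. With $s=e^{\beta\ip{y}{A(y'-y)}}$, we have
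\begin{equation}\label{eq:twoatoms}
f\big(y,\ \lambda\delta_{y'}+(1-\lambda)\delta_y\big)=\P_yVy+\frac{\lambda s}{\lambda s+1-\lambda}\,\P_yV(y'-y).
\end{equation}
Since $V\ne0$, we can choose $y$ with $\P_yV\ne0$, and then $y'$ with $\P_yV(y'-y)\ne0$. The fraction is strictly increasing in $\lambda$, so $\lambda=\lambda'$.

For each $e$, this applies to all but countably many $c\in(-1,1)$. Thus all one-dimensional projections of $\mu$ and $\mu'$ agree, and $\mu=\mu'$ by the Cram\'er--Wold theorem.
\end{proof}

\medskip\noindent\textbf{Existence of a simulating layer.}

Let $g$ be static with $\|g-f\|_\infty<k'<k$. By Lemma~\ref{lem:sep} and the Stone--Weierstrass theorem, $g-f$ is a uniform limit of fields $\P_xH$, where the coordinates of $H$ are polynomials in finitely many members of $\cF$. Each of these fields is a function of a readable sensor by Lemma~\ref{lem:read}, and eventually their amplitudes are below $k'$. By Lemma~\ref{lem:stab}(a), $g\in\overline{f+\cU_{k'}(x)}$.

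For a continuous non-polynomial $\sigma$, linear combinations of the functions $\sigma(\ip{\xi}{x}+c)$ are uniformly dense in the continuous functions on any compact subset of $\R^d$~\cite{leshno}. So every static member of $\cU_{k'}(x)$ is a uniform limit of members of $\cN_k$. Lemma~\ref{lem:stab} gives $f+\cU_{k'}(x)\subset\overline{f+\cN_k}$, and hence $g\in\overline{f+\cN_k}$.

Lemma~\ref{lem:stab}(b) extends this to every field with $\|g-f\|_\infty<k$. If $\|g-f\|_\infty=k>0$, apply the result to $f+\theta(g-f)$ and let $\theta\uparrow1$. If $k=0$, then $g=f$ and we take $u=0$.

\medskip\noindent\textbf{Necessity of the amplitude and of the hypotheses.}

Suppose $g\in\overline{f+\cN_k}$. Passing to the limit in the integral form of~\eqref{FSA}, we find that every trajectory of $g$ satisfies
\[
\Big\|\int_t^{t'}(g-f)(r,z_i(r))\,dr\Big\|\le k(t'-t),\qquad t<t'.
\]
Hence $\|(g-f)(t,z_i(t))\|\le k$ for $t$ in the interior of any time piece of $g$. The flow of $g$ is invertible, so the configuration at time $t$ is arbitrary. As $n$ varies, the states of prompts with full attention are dense in $\cZ$. By continuity, $\|g-f\|_\infty\le k$.

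If $V=0$, the trajectory of a token under~\eqref{FSA} does not depend on its context. Take $g(x,\mu)=\P_x\int y\,d\mu(y)$ and orthogonal unit vectors $y,y'$. Under $g$ with full attention, the token $y$ rests in the prompt $(y)$ and moves in the prompt $(y,y')$. So $D(f+u,g)$ has a positive lower bound independent of $u$.

Finally, let $d=2$ and $V\ne0$, and take $g=-f$. By~\eqref{eq:twoatoms}, there are two prompts that contain the same token $y$ and give it different attention velocities. Let $\vartheta_1(t),\vartheta_2(t)\in\R$ be the angles of the two copies of this token, with $\vartheta_1(0)=\vartheta_2(0)$. Label them so that the first has the smaller angular attention velocity. Under $g$, we have $\vartheta_1(t_0)-\vartheta_2(t_0)=c>0$ for a small $t_0$.

Suppose $D(f+u,g)\le\epsilon$. If $t_0$ and $\epsilon$ are small, independently of $u$, the two attention velocities keep their strict order on $[0,t_0]$ under $f+u$. Whenever $\vartheta_1=\vartheta_2$, the two copies receive the same feed-forward velocity, so $\dot\vartheta_1<\dot\vartheta_2$. It follows that $\vartheta_1(t_0)\le\vartheta_2(t_0)$ under $f+u$. This is a contradiction once $\epsilon$ is small compared with $c$. \hfill\qed

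\begin{remark}\label{rem:heads}
The equivalence in Theorem~\ref{thm:main} also holds when $f$ is a sum of heads $(A^h,V^h)$ with $\bar V=\sum_hV^h\ne0$. The coordinates of $f$ still lie in $\cA$, so only~\eqref{eq:twoatoms} changes. Its right side becomes
\[
\P_y\bar Vy+\lambda\,\P_y\bar V(y'-y)+O(\|y'-y\|^2).
\]
Choose $\xi$ with $\bar V\xi\ne0$, and $y$ orthogonal to $\xi$ and $\bar V\xi$. Letting $y'\to y$ in the direction $\xi$ gives $\lambda=\lambda'$. Heads that are piecewise constant in depth, with $\bar V\neq0$ on each piece, are handled by concatenation.
\end{remark}

\begin{remark}\label{rem:discrete}
Once $u$ is chosen, the Lipschitz constant of $f+u$ does not depend on the prompt. By Lemma~\ref{lem:stab}(a), Euler steps followed by normalization converge to~\eqref{FSA} uniformly over all prompts. The simulation is therefore also achieved by finitely many residual layers with a small step size.
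\end{remark}

\section{Consequences and Limitations}\label{sec:cons}

Throughout this section, $d\ge3$ and $V\ne0$. We say that $g$ can be \emph{simulated at amplitude $k$} if $g\in\overline{f+\cN_k}$.

\subsection{Cancelling and Replacing Attention}

The threshold $\|V\|_{\op}$ of~\cite{mau} has an exact meaning for every head.

\begin{corollary}\label{cor:cancel}
For $\theta\in\R$, the field $\theta f$ can be simulated at amplitude $k$ if and only if $k\ge|1-\theta|\,\|V\|_{\op}$. Thus switching attention off costs exactly $\|V\|_{\op}$, and reversing it costs exactly $2\|V\|_{\op}$. Any transformer on $\S^{d-1}$ with heads $(A^h,V^h)$ and feed-forward layer $u'$ can be simulated at amplitude $\|V\|_{\op}+\sum_h\|V^h\|_{\op}+\|u'\|_\infty$.
\end{corollary}

\begin{proof}
Attention applies $\P_xV$ to an average of unit vectors, so $\|f\|_\infty\le\|V\|_{\op}$. Equality holds at $\mu=\delta_y$, where $y$ maximizes $\|Vy\|$ and $x\perp Vy$. All the claims now follow from Theorem~\ref{thm:main}.
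\end{proof}

The theorem also bears on the weak controls asked about in~\cite{mau}. To find a weak layer that brings a set of prompts near a target in a given time, it is enough to find a Lipschitz feedback $H(t,x,\mu)$ that does so. Simulating $f+H$ then gives a feed-forward layer of no larger amplitude.

\subsection{Universal Approximation with One Frozen Head}

Write $\R^d=\R^{d_0}\times\R^{d_1}$ with $d_0,d_1\geq1$. Inputs lie in $\Omega=\S^{d_0-1}\times\{0\}$, and outputs are read from the last $d_1$ coordinates. The next result is a counterpart of the uniform approximation theorem of~\cite{furuya} in which no attention parameter is chosen.

\begin{corollary}\label{cor:ua}
Let $k>\|V\|_{\op}$ and $T\ge\frac{\pi}{2(k-\|V\|_{\op})}$. Let $\Lambda$ be a continuous map from $\Omega\times\mathcal P(\Omega)$ to the closed unit ball of $\R^{d_1}$, and let $\epsilon>0$. There is $u\in\cN_k$ such that, for every prompt with tokens in $\Omega$ and every $i$, the last $d_1$ coordinates of $x_i(T)$ are within $\epsilon$ of $\Lambda(x_i(0),\mu_i(0))$.
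\end{corollary}

\begin{proof}
After a small uniform change, we may assume that $\Lambda=\sin(T\|v\|)\,v/\|v\|$, interpreted as zero where $v=0$, for a Lipschitz map $v$ into $\{0\}\times\R^{d_1}$ with $T\|v\|_\infty<\pi/2$. Let $B$ be the set of points within geodesic distance $T\|v\|_\infty$ of $\Omega$. The nearest-point projection $r:B\to\Omega$ is Lipschitz. On $B\times\mathcal P(B)$, put
\[
g(x,\mu)=\ip{r(x)}{x}\,v-\ip{v}{x}\,r(x),\qquad v=v\big(r(x),r_\#\mu\big).
\]
Then $g\perp x$ and $\|g\|\le\|v\|_\infty$. Extend the coordinates of $g$ to Lipschitz functions on $\cZ$, project onto the ball of radius $\|v\|_\infty$, and apply $\P_x$. This gives a field with $\|g-f\|_\infty\le\pi/(2T)+\|V\|_{\op}\le k$. For a prompt in $\Omega$, its trajectories are
\[
x_i(t)=\cos(t\|v_i\|)\,x_i(0)+\sin(t\|v_i\|)\,\frac{v_i}{\|v_i\|},\qquad v_i=v(z_i(0)),
\]
because $r(x_i(t))$ is constant along these curves. Apply Theorem~\ref{thm:main}.
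\end{proof}

\paragraph{Limitations.}
Our networks are very wide and their weights switch very often, whereas the steering result of~\cite{mau} uses one neuron. We give no bound on their size, and we do not claim that training finds them.

Some growth is unavoidable. Suppose $g$ is static and $g-f$ depends on the context. Take two prompts that share a token and give it different values of $g-f$. Let $u\in\cN_k$ be $L$-Lipschitz in $x$, with $D(f+u,g)\le\epsilon$. Along each copy of the token, $\int_0^tu=t\,(g-f)(z(0))+O(t^2+\epsilon)$. The copies stay $O(t)$ apart, so the two integrals differ by $O(Lt^2)$. Hence $t\le C((L+1)t^2+\epsilon)$ for a constant $C$. Taking $t=2C\epsilon$, we get $L+1\ge1/(4C^2\epsilon)$ for small $\epsilon$.

\section{Conclusion}

With any nonzero attention head in dimension at least three, the dynamics that feed-forward layers of amplitude $k$ can simulate form exactly the ball of radius $k$ around the attention field. Acting on one token at a time costs the layer nothing in amplitude, though it does force fine spatial structure. The main remaining question is quantitative: how large must the width, the Lipschitz constant and the number of layers be to reach accuracy $\epsilon$?

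\end{document}
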